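# Oracle efficiency without causality: the price of an unknown phase for the autoregressive error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal autoregression of order $p$, Yule–Walker residuals estimate the error distribution as well as the errors themselves, and Kolmogorov's band applies whatever the order. We ask what remains when it is not known which roots lie inside the unit circle. An explicit estimator is oracally efficient, uniformly over error laws at distance at least $r_n$ from normality, if $\sqrt n\,r_n\to\infty$. Otherwise no estimator is. Near normality the loss grows with the order: for the least favorable spectrum, the asymptotic minimax error up to reflection has exact order $\sqrt{p/n}$. We also give an honest simultaneous confidence band that has Kolmogorov's width at every nonnormal law. At the normal law its width is of order at most $\sqrt{p/n}$, and this order cannot be improved.

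## 1. Introduction

Let $\{X_t\}$ be a stationary AR($p$) process whose errors $Z_t$ are i.i.d. with mean zero, variance $\sigma^2$, density $f$ and distribution function $F$. The data are $X_{1-p},\dots,X_n$. Write $F_n$ for the empirical distribution function of the unobserved $Z_1,\dots,Z_n$, and $d(F_1,F_2)=\|F_1-F_2\|_\infty$. An estimator $\bar F$ is *oracally efficient* if $d(\bar F,F_n)=o_p(n^{-1/2})$. It then yields the simultaneous confidence band (SCB) $\bar F\pm L_{1-\alpha}/\sqrt n$, where $L_{1-\alpha}$ is a quantile of the Kolmogorov distribution.

Wang, Liu, Cheng and Yang [16] proved oracle efficiency for a kernel estimator based on Yule–Walker residuals. They stress that their result rests on causality. Yet the Yule–Walker method sees only the spectrum, which says nothing about causality. We ask whether the assumption can be dropped, and at what cost.

To list the autoregressions that share a spectrum, take a causal polynomial $\theta(z)=\prod_{a\in\mathcal A}(1-az)$, where $\mathcal A$ lies in the open unit disc and is closed under conjugation. A *phase* is a subset $S\subset\mathcal A$ closed under conjugation. There are $N\le2^p$ phases. With $B$ the backshift operator, the model is
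$$
\theta_S(B)X_t=Z_t,\qquad \theta_S(z)=\prod_{a\in S}(z-a)\prod_{a\notin S}(1-az),\tag{1.1}
$$
where $\theta$, $S$ and $F$ are unknown. The causal case is $S=\emptyset$. Since $|\theta_S|=|\theta|$ on the unit circle, the spectrum does not depend on $S$. For normal errors, neither does the law of the data.

Up to a time shift, (1.1) is the parametrization of [13]. It differs from the convention of a unit constant term by a rescaling of the errors. Gassiat [10] showed that the choice of scale matters for adaptive estimation of noncausal coefficients.

For causal models, the equivalence of residuals and errors goes back to Boldin [4]; see [14] for growing orders and [9] for conditional location–scale models. Work on noncausal models has concentrated on estimating the coefficients under a fixed nonnormal law [3, 6, 10, 15]. Inference on coefficients that remains valid near normality is developed in [12] for structural vector autoregressions. We know of no earlier uniform or minimax result for $F$ when the phase is unknown.

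We find that causality is not needed until $F$ comes within order $n^{-1/2}$ of a normal law. In that neighborhood oracle efficiency is impossible, and the worst-case error is inflated by a factor of order $\sqrt p$.

Two steps carry most of the work. For the upper bound, we compare phases by a statistic whose noise stays bounded by an absolute constant however similar the phases are. For the lower bound, we place roots at many distances from the unit circle, so that two random phases are almost uncorrelated in a large deviation sense.

We borrow several ideas. Choosing a filter by maximizing nonnormality is the principle analyzed in [8], and the Fourier metric below is studied in [11]. Pairwise comparison of models at a cost $\sqrt{\log N}$ appears for Gaussian white noise in [7]. The second moment method is used as in [1].

Section 2 states the results, Section 3 discusses implementation and Section 4 gives two examples. All proofs are in the Appendix.

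## 2. Asymptotic results

Limits are taken as $n\to\infty$ with $p$ fixed. Fix $\beta\in(1/3,1]$ and a constant $C_0$ larger than $105$, the eighth moment of the standard normal law $\Phi$. We assume throughout:

**(C1)** $F$ belongs to the class $\mathcal F$ of laws with mean zero, $EZ_t^8\le C_0$ and $|f(x)-f(y)|\le C_0|x-y|^\beta$.

**(C2)** $\theta$ belongs to a compact set $\Theta$ of causal polynomials of exact degree $p$ with simple roots.

"Uniformly" refers to $\theta\in\Theta$, all phases $S$ and the stated class of laws $F$.

For a function $u$ of bounded variation, put
$$
\chi_u(t)=\int e^{itz}\,du(z),\qquad |u|_3=\sup_{t\ne0}|\chi_u(t)|/|t|^3 .
$$
If $G$ is the standardization of $F$ to mean zero and variance one, then $\delta(F)=|G-\Phi|_3$ measures the distance of $F$ from normality. It vanishes only for normal laws.

Let $\hat\theta$ be the Yule–Walker polynomial. It estimates $\theta$ under every phase. With probability tending to one its roots are simple and match those of $\theta$, so the phases of both can be labeled alike. For each phase $R$, let $\hat F_R$ be the empirical distribution function of the residuals $\hat\theta_R(B)X_t$, $1\le t\le n$. Let $\hat G_R$ be its standardization. Define
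$$
\hat\delta_R=|\hat G_R-\Phi|_3,\qquad \hat S=\arg\max_R\hat\delta_R,\qquad \hat F=\hat F_{\hat S}.\tag{2.1}
$$

The first result locates the boundary of oracle efficiency.

**Theorem 1.** *Let $r_n\to0$ and $\mathcal F_n=\{F\in\mathcal F:\delta(F)\ge r_n\}$.*

(i) *If $\sqrt n\,r_n\to\infty$, then $P(\hat S=S)\to1$ and $d(\hat F,F_n)=o_p(n^{-1/2})$, uniformly over $\mathcal F_n$.*

(ii) *Otherwise no estimator is oracally efficient uniformly over $\mathcal F_n$, even if $\theta$ is known.*

An SCB is *honest* if its coverage probability is at least $1-\alpha-o(1)$ uniformly over $\mathcal F$. Its *width* is the supremum of the distance between its boundaries. Put $\hat{\mathcal S}=\{R:\hat\delta_R\ge\hat\delta_{\hat S}-n^{-1/3}\}$ and consider
$$
\Bigl[\min_{R\in\hat{\mathcal S}}\hat F_R(z)-\frac{L_{1-\alpha}}{\sqrt n},\ \ \max_{R\in\hat{\mathcal S}}\hat F_R(z)+\frac{L_{1-\alpha}}{\sqrt n}\Bigr],\qquad z\in\mathbb R.\tag{2.2}
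$$

**Theorem 2.** *The band (2.2) is honest. For each nonnormal $F\in\mathcal F$, it equals $\hat F\pm L_{1-\alpha}/\sqrt n$ with probability tending to one, and its coverage tends to $1-\alpha$. For normal $F$ and $x>0$,*
$$
\limsup_n P\bigl(\sqrt n\cdot\mathrm{width}>2L_{1-\alpha}+2x\bigr)\le2^{p+1}e^{-2x^2}.
$$

Next we seek an error bound that is uniform over $\mathcal F$ and depends only on $p$. The sign of the errors in (1.1) is a convention, since $(-\theta_S,-Z_t)$ generates the same data. We therefore put $H^+=H$ and $H^-(z)=1-H((-z)-)$, and use the loss
$$
d_\pm(H,F)=\min\{d(H^+,F),\,d(H^-,F)\}.
$$
It equals $d(H,F)$ when $F$ is symmetric.

Let $c(S,R)=(c_j)_{j\in\mathbb Z}$ be the Laurent coefficients of $\theta_R/\theta_S$ on the unit circle. They are real, $\sum c_j^2=1$, and under phase $S$ we have $\theta_R(B)X_t=\sum_jc_jZ_{t-j}$. For $|r|<1$ and $u$ vanishing at $\pm\infty$, define the Mehler operator
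$$
M_ru(z)=\int\Phi\Bigl(\frac{z-rx}{\sqrt{1-r^2}}\Bigr)\,du(x),\qquad M_1u=u.
$$
With $c_{\mathbf j}=c_{j_1}\cdots c_{j_m}$, put
$$
T_c=\sum_jM_{c_j},\qquad Q_c=(I+T_c)^{-1}=\sum_{m\ge0}(-1)^m\sum_{\mathbf j\in\mathbb Z^m}M_{c_{\mathbf j}}.\tag{2.3}
$$
The operator $T_c$ describes, to first order, what filtering by $c$ does to a small departure from normality.

For $R\ne R'$, let $\hat c$ be the coefficients of $s\,\hat\theta_{R'}/\hat\theta_R$. The sign $s$ is chosen so that a coefficient of largest modulus is positive, with $s=+$ if both signs qualify. Set
$$
\Delta(R,R')=\bigl\|Q_{\hat c}\{\hat G_{R'}^{\,s}-\Phi-T_{\hat c}(\hat G_R-\Phi)\}\bigr\|_\infty,\qquad
\check S=\arg\min_R\max_{R'\ne R}\Delta(R,R').
$$
Let $\hat\sigma^2$ be the variance of $\hat F_\emptyset$. Define $\check F=\hat F$ if $\hat\delta_{\hat S}>n^{-1/3}$, and $\check F(z)=\hat G_{\check S}(z/\hat\sigma)$ otherwise.

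**Theorem 3.** *For every $x>0$,*
$$
\limsup_n\ \sup_{\theta\in\Theta,\,S,\,F\in\mathcal F}P\bigl\{\sqrt n\,d_\pm(\check F,F)>4x\bigr\}\le2^{p+2}e^{-x^2}.
$$

Theorems 2 and 3 both give the order $\sqrt{p/n}$. The next result shows that it cannot be improved, even when the spectrum is known.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For each $\gamma>0$ and all sufficiently large $p$, there is a $\theta$ as in* (C2) *such that, with $\Theta=\{\theta\}$ and $w=\kappa\sqrt p$:*

(i) *every honest SCB satisfies $\liminf_nP(\sqrt n\cdot\mathrm{width}\ge w)\ge1-2\alpha-\gamma$ when $F=\Phi$;*

(ii) *every estimator $\bar F$ satisfies $\liminf_n\sup_{S,F}P\{\sqrt n\,d_\pm(\bar F,F)\ge w\}\ge1/2-\gamma$.*

*Both statements remain true if $\mathcal F$ is reduced to its symmetric members.*

For $\Theta=\{\theta\}$, let $w_\alpha(\theta)$ be the infimum of all $w$ for which some estimator has $\limsup_n\sup_{S,F}P\{\sqrt n\,d_\pm(\bar F,F)>w\}\le\alpha$. If the phase were known, this quantity would be at most $L_{1-\alpha}$ for every $p$.

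**Corollary 1.** *For $0<\alpha<1/2$ there is $\kappa_\alpha>0$ such that, for all $p\ge1$,*
$$
\kappa_\alpha\sqrt p\ \le\ \sup_\theta w_\alpha(\theta)\ \le\ 4\sqrt{\log(2^{p+2}/\alpha)}.
$$

We have not determined the sharp constant, and we do not treat multiple roots or orders that grow with $n$.

## 3. Implementation

The estimator (2.1) needs one Yule–Walker fit and the roots of $\hat\theta$. Each of the $N$ values $\hat\delta_R$ is then a supremum over one real variable. There is no tuning constant, and neither (2.1) nor (2.2) uses $C_0$, $\beta$ or $\Theta$.

Smooth versions, as in [16], are obtained after the phases have been selected. Let $K$ be a symmetric density on $[-1,1]$, let $K_h=K(\cdot/h)/h$, and take $h=o(n^{-1/(2+2\beta)})$. Convolution with $K_h$ does not increase $d$ or $d_\pm$, and it moves $F$ by $O(h^{1+\beta})=o(n^{-1/2})$. Hence Theorem 1(i) holds for $K_h*\hat F$ and $K_h*F_n$. Honesty, the width bound of Theorem 2 and the bound of Theorem 3 are unaffected.

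## 4. Examples

### 4.1. First order autoregression

For $\theta(z)=1-az$, the two phases are $X_t-aX_{t-1}=Z_t$ and $X_{t-1}-aX_t=Z_t$. The filter between them has $c_0=-a$ and $c_j=(1-a^2)a^{j-1}$ for $j\ge1$. Rule (2.1) keeps the forward or the backward residuals, whichever are less normal. For $a$ near one the two residual series are almost negatives of each other, which is why Theorem 3 uses $d_\pm$.

### 4.2. Seasonal autoregression

The polynomial in Theorem 4 is specially constructed, but almost the same loss occurs in a standard model.

**Proposition 1.** *Let $\theta(z)=1-\varrho z^p$ with $0<\varrho<1$ fixed. There is $\kappa_\varrho>0$ such that, for each $\gamma>0$ and all large $p$, statements* (i) *and* (ii) *of Theorem 4 hold with $w=\kappa_\varrho\,p^{1/2}(\log p)^{-1/4}$.*

## Appendix: Proofs

### A.1. Preliminaries

The constants $C<\infty$ and $q<1$ may change from line to line. They may depend on $C_0$, $\beta$ and $\Theta$, but not on $n$. A uniform statement is proved along an arbitrary sequence of parameters, whose index we suppress. We pass to a subsequence on which $\theta$ converges and $S$ is constant.

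By (C1), $f\ge f(z)/2$ within distance $\{f(z)/2C_0\}^{1/\beta}$ of $z$. Hence $f(z)^{1+1/\beta}(1+z^8)\le C$. Together with $2|\chi_F(t)|\le\int|f(z+\pi/t)-f(z)|\,dz$, this gives
$$
f(z)\le C(1+|z|)^{-2},\qquad C^{-1}\le\sigma\le C,\qquad|\chi_G(t)|\le C|t|^{-\beta/2}.\tag{A.1}
$$

Put $\varepsilon_t=Z_t/\sigma$. A *filter* is a real sequence $c$ with $\sum c_j^2=1$ and $|c_j|\le Cq^{|j|}$. Write
$$
\rho(c)=\max_j|c_j|,\qquad\lambda_k(c)=\sum_jc_j^k,
$$
so that $|\lambda_k|\le\rho^{k-2}$ for $k\ge2$. Let $G_c$ be the law of $\sum c_j\varepsilon_{-j}$. Since $\rho(c)\ge1/C$, the law $G_c$ satisfies (C1) with another constant.

If $R\ne S$, then $\theta_R/\theta_S$ has a finite nonzero pole, so infinitely many of its coefficients are nonzero. By compactness, $c=c(S,R)$ satisfies
$$
\rho(c)\le q<1,\qquad\#\{j:|c_j|\ge1/C\}\ge50.\tag{A.2}
$$

Let $\eta$ be a square integrable function of $(\varepsilon_j)_{j\in\mathbb Z}$ with time shifts $\eta_t$, and put $\nu_n(\eta)=n^{-1/2}\sum_{t=1}^n(\eta_t-E\eta)$. Let $\eta^{(j)}$ result from replacing $\varepsilon_{-j}$ by an independent copy, and let $\eta^{[m]}=E(\eta\mid\varepsilon_j,|j|\le m)$. The Efron–Stein inequality [5] gives
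$$
\|\nu_n(\eta)\|_2\le\sum_j\|\eta-\eta^{(j)}\|_2.\tag{A.3}
$$
In particular, the sample mean and autocovariances of $X_t$ are $\sqrt n$-consistent. So are $\hat\theta$ and, by (C2), its roots.

Let $H_k$ be the Hermite polynomials, orthonormal in $L^2(\Phi)$. Put $g_k=\int gH_k\,d\Phi$ and $e_k(z)=\int_{-\infty}^zH_k\,d\Phi$. Write $Y_t=\sum c_j\varepsilon_{t-j}$ with $c=\pm c(S,R)$. Under normal errors the $Y_t$ are i.i.d. standard normal, and Mehler's formula gives
$$
\sum_t\operatorname{Cov}\{g(Y_t),\tilde g(\varepsilon_0)\}=\sum_{k\ge1}\lambda_k(c)\,g_k\tilde g_k.\tag{A.4}
$$
Suppose $G\to\Phi$. Take finitely many variables $\nu_n(g(Y_0))$, where each $g$ is the indicator of an interval, a quadratic or a Lipschitz function. They are jointly asymptotically normal, with the covariances that hold under normal errors. This follows by approximating $\eta$ by $\eta^{[m]}$, using (A.3), and applying the central limit theorem for $m$-dependent arrays.

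A Brownian bridge composed with $\Phi$ has covariance $\sum_{k\ge1}e_k(z)e_k(z')$. Its supremum norm exceeds $x$ with probability at most $2e^{-2x^2}$. By Anderson's inequality [2], adding an independent centered Gaussian process makes the supremum norm of a centered Gaussian process stochastically larger. So a continuous centered Gaussian process $W$ with covariance $\sum v_ke_k(z)e_k(z')$, where $0\le v_k\le v$, satisfies
$$
P(\|W\|_\infty\ge x)\le2\exp(-2x^2/v).\tag{A.5}
$$

**Lemma A.1.** *Let $V_t=(1,X_t,\dots,X_{t-p})^T$ and $\nu_n(z,v)=\nu_n(1\{Y_0+v^TV_0\le z\})$. Then $\nu_n(G_c^{-1}(\cdot),0)$ is asymptotically equicontinuous on $[0,1]$. Moreover, for every $A>0$,*
$$
\sup_{|v|\le An^{-1/2}}\ \sup_z|\nu_n(z,v)-\nu_n(z,0)|=o_p(1).
$$

*Proof.* For small $v$, the variable $Y_0+v^TV_0$ has a density bounded by $C$. Hence the indicator $\eta$ that it lies in a given interval satisfies $\|\eta-\eta^{(j)}\|_2\le Cq^{|j|}$ and $\|\eta-\eta^{[m]}\|_2\le Cq^m$. By (A.3),
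$$
\|\nu_n(\eta-\eta^{[m]})\|_2\le Cq^m.\tag{A.6}
$$
Also, $\nu_n(\eta^{[m]})$ splits into $2m+1$ sums of i.i.d. terms.

Take $\eta=1\{G_c(Y_0)\in I\}$ for a dyadic interval $I$ of length $2^{-\ell}\ge1/n$. The splitting gives $\|\nu_n(\eta^{[m]})\|_4\le Cm2^{-\ell/2}$. Let $m$ be a large multiple of $\ell$. Then the maximum of $|\nu_n(\eta)|$ over the $2^\ell$ intervals has mean at most $C\ell2^{-\ell/4}$, which is summable in $\ell$. Chaining, with monotonicity below the scale $1/n$, proves equicontinuity.

With probability tending to one, $\max_{t\le n}|V_t|\le n^{1/6}$. By monotonicity in $z$ and the density bound, it then suffices to prove the second claim on a grid. The grid has mesh $n^{-1}$ in $z\in[-n,n]$ and mesh $n^{-2}$ in $v$, so its size is polynomial in $n$.

At a grid point, the difference $\eta$ of the two indicators satisfies
$$
E\eta^2\le P(|Y_0-z|\le An^{-1/3})+P(|V_0|>n^{1/6})=O(n^{-1/3}).
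$$
Let $m$ be a large multiple of $\log n$, so that (A.6) is negligible over the whole grid. Bernstein's inequality for the $2m+1$ sums shows that $P(|\nu_n(\eta^{[m]})|>x)\le\exp(-n^{1/4})$ for each fixed $x>0$ and large $n$. A union bound completes the proof. $\square$

**Lemma A.2.** *For the true phase, $d(\hat F_S,F_n)=o_p(n^{-1/2})$ uniformly over $\mathcal F$.*

*Proof.* On the unit circle,
$$
\sum_jb_jz^j:=\frac{\hat\theta_S(z)}{\theta_S(z)}=\prod_{a\notin S}\frac{1-\hat az}{1-az}\prod_{a\in S}\frac{1-\hat a/z}{1-a/z}.
$$
Each factor is one plus a series that has no constant term and has $\ell^1$ norm $O_p(n^{-1/2})$. Therefore
$$
b_0=1+O_p(n^{-1}),\qquad\sum_{j\ne0}|b_j|=O_p(n^{-1/2}).\tag{A.7}
$$
This fact takes the place of causality.

Let $U=\sum_{j\ne0}b_jZ_{-j}$, and take expectations with $b$ held fixed. By Lemma A.1, uniformly in $z$,
$$
\hat F_S(z)-F_n(z)=EF\{(z-U)/b_0\}-F(z)+o_p(n^{-1/2}).
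$$
Since $EU=0$, the expectation differs from $F(z/b_0)$ by at most $CE|U|^{1+\beta}=o_p(n^{-1/2})$. Finally, $|F(z/b_0)-F(z)|=O_p(n^{-1})$ uniformly, by (A.1) and (A.7). $\square$

**Lemma A.3.** *For $c=c(S,R)$, we have $|G_c-\Phi|_3\le\rho(c)\delta(F)$. Also $|\hat G_R-G_c|_3=O_p(n^{-1/2})$ uniformly over $\mathcal F$.*

*Proof.* Telescoping gives
$$
\Bigl|\prod_j\chi_G(c_jt)-\prod_j\chi_\Phi(c_jt)\Bigr|\le\delta(F)|t|^3\sum_j|c_j|^3,
$$
which proves the first claim.

The laws $\hat G_R$ and $G_c$ share their first two moments. So it suffices to bound $\int\phi\,d(\hat G_R-G_c)$ uniformly over complex functions $\phi$ with $\phi(0)=\phi'(0)=\phi''(0)=0$ and $|\phi'''|\le1$. The standardized residuals are $Y_t+\hat v^TV_t$ with $\hat v=O_p(n^{-1/2})$. As $|\phi'(y)|\le y^2/2$, replacing them by $Y_t$ costs $O_p(n^{-1/2})$.

Next,
$$
\phi(y)=\frac12\int_0^\infty\{\phi'''(x)(y-x)_+^2-\phi'''(-x)(-y-x)_+^2\}\,dx .
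$$
For $\eta=(\pm Y_0-x)_+^2$, Hölder's inequality and the eighth moment give
$$
\|\eta-\eta^{(j)}\|_2\le C|c_j|\,\|(|Y_0|-x)_+\|_{8/3}\le C|c_j|(1+x)^{-2}.
$$
By (A.3) and integration over $x$, we obtain $E\sup_\phi|\nu_n(\phi(Y_0))|\le C$. $\square$

For the lower bounds, fix $\theta$ and a smooth, compactly supported $g$ with $g_0=g_1=g_2=0$ and $\sum g_k^2=1$. Define
$$
dF^\tau=(1+\tau g/\sqrt n)\,d\Phi .
$$
For fixed $\tau$ and large $n$, this law belongs to $\mathcal F$, and $\sqrt n\,\delta(F^\tau)$ is a positive constant times $|\tau|$. Let $P_{S,\tau}$ be the law of the sample under $(\theta,S,F^\tau)$. At $\tau=0$ all phases give the same law $P_0$.

**Lemma A.4.** *Put $\Lambda_S=\prod_{t=1}^n\{1+\tau g(\theta_S(B)X_t)/\sqrt n\}$. The total variation distance between $P_{S,\tau}$ and $\Lambda_S\,dP_0$ tends to zero. Under $P_0$, jointly in $S$,*
$$
n^{-1/2}\sum_{t=1}^ng(\theta_S(B)X_t)\to_d\xi_S,\qquad\Lambda_S\to_d\exp(\tau\xi_S-\tau^2/2),
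$$
*where $\xi$ is centered Gaussian with covariance $\Gamma(S,R)=\sum_kg_k^2\lambda_k(c(S,R))$.*

*Proof.* The limits follow from (A.4) and a Taylor expansion of $\log\Lambda_S$.

The measure $\Lambda_S\,dP_0$ is the law of the sample when $Z_1,\dots,Z_n$ have law $F^\tau$ and all other errors have law $\Phi$. Expand $1/\theta_S$ in partial fractions. This shows that the sample is a function of $Z_{1-p},\dots,Z_n$ and of the vector, independent of them, with entries
$$
\sum_{k\ge0}a^kZ_{-p-k}\quad(a\notin S),\qquad\sum_{k\ge0}a^kZ_{n+1+k}\quad(a\in S).
$$
This vector lies in a real space of dimension $p$. It is an invertible Vandermonde image of $p$ errors plus an independent remainder. Under $F^\tau$, the first part converges in total variation to its nondegenerate normal law under $\Phi$, and the remainder converges weakly. By Scheffé's lemma, the sum converges in total variation. So does $(Z_{1-p},\dots,Z_0)$, and the claim follows. $\square$

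### A.2. Proofs of Theorems 1 and 2

Lemma A.3 and (A.2) give
$$
\hat\delta_S=\delta(F)+O_p(n^{-1/2}),\qquad\max_{R\ne S}\hat\delta_R\le q\,\delta(F)+O_p(n^{-1/2}).\tag{A.8}
$$
Together with Lemma A.2, this proves Theorem 1(i).

For Theorem 1(ii), pass to a subsequence on which $\sqrt n\,r_n$ is bounded. Take $\tau$ so large that $F^\tau\in\mathcal F_n$. Let $F_n^S$ be the empirical distribution function of the $\theta_S(B)X_t$. A uniformly oracally efficient $\bar F$ satisfies $d(\bar F,F_n^S)=o_p(n^{-1/2})$ under $P_{S,\tau}$, for each $S$.

The limit of $\Lambda_S$ is positive, so $P_0$ is contiguous to $P_{S,\tau}$. Hence $d(F_n^S,F_n^R)=o_p(n^{-1/2})$ under $P_0$ for all $S,R$. Integrating against $g'$ yields $\xi_S=\xi_R$. This contradicts $\Gamma(S,R)\le q<1$ for $R\ne S$.

We turn to Theorem 2. By (A.8), $P(S\in\hat{\mathcal S})\to1$ uniformly. Lemma A.2 and Kolmogorov's theorem then give honesty. For fixed nonnormal $F$, (A.8) gives $P(\hat{\mathcal S}=\{S\})\to1$.

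For normal $F$, every phase is a true phase. Lemma A.2 therefore gives $\limsup P\{\sqrt n\,d(\hat F_R,F)>x\}\le2e^{-2x^2}$ for every $R$. A union bound gives the statement on the width. $\square$

### A.3. Proof of Theorem 3

We have $\chi_{M_ru}(t)=\chi_u(rt)e^{-(1-r^2)t^2/2}$. Hence $M_rM_{r'}=M_{rr'}$ and $M_re_k=r^ke_k$. By Fourier inversion, for $|r|\le q$,
$$
|M_ru|_3\le|r|^3|u|_3,\qquad\|M_ru\|_\infty\le C|r|^3|u|_3.\tag{A.9}
$$
Moreover $\sum_m\sum_{\mathbf j}|c_{\mathbf j}|^3\le1/(1-\rho(c))$. Thus the series in (2.3) converge uniformly when applied to any $u$ with $|u|_3<\infty$, and $Q_c(I+T_c)u=u$.

For $r\ne0$ we also have $M_ru(z)=\operatorname{sgn}(r)\int u\{(z-\sqrt{1-r^2}\,y)/r\}\,d\Phi(y)$, while $M_0=0$. So $M_r$ is a contraction in supremum norm and commutes with reflection. The map $r\mapsto M_ru$ is continuous in that norm when $u$ is continuous and vanishes at infinity.

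Interchanging $R$ and $R'$ reverses the sequence $\hat c$. This leaves $s$, $T_{\hat c}$ and $Q_{\hat c}$ unchanged. With $u=\hat G_R-\Phi$ and $u'=\hat G_{R'}^{\,s}-\Phi$, we have
$$
u'-u=Q_{\hat c}(u'-T_{\hat c}u)-Q_{\hat c}(u-T_{\hat c}u').
$$
Thus $d_\pm(\hat G_R,\hat G_{R'})\le\Delta(R,R')+\Delta(R',R)$. By the definition of $\check S$,
$$
d_\pm(\hat G_{\check S},\hat G_S)\le2\max_{R\ne S}\Delta(S,R).\tag{A.10}
$$
For the rest of this subsection, $u=G-\Phi$ and $\delta=\delta(F)$.

**Lemma A.5.** *For a filter $c$ satisfying* (A.2), *both $\|G_c-\Phi-T_cu\|_\infty$ and $|G_c-\Phi-T_cu|_3$ are at most $C\delta^2$. If $\delta\to0$, then uniformly over such filters $c,c'$,*
$$
|(T_c-T_{c'})u|_3\le C\|c-c'\|_1,\qquad\|(T_c-T_{c'})u\|_\infty=o(1)\|c-c'\|_1.
$$

*Proof.* Telescoping the product $\prod_j\chi_G(c_jt)$ twice bounds the transform of $G_c-\Phi-T_cu$ by
$$
\delta^2t^6\sum_{i<j}|c_ic_j|^3\prod_{l\ne i,j}\max\{|\chi_G(c_lt)|,\chi_\Phi(c_lt)\}.
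$$
By (A.1) and (A.2), at least $48$ factors are at most $C(1+|t|)^{-1/6}$. The bound is therefore at most $C\delta^2t^6(1+|t|)^{-8}$. This and Fourier inversion prove the first claim.

For the second claim, note that $|\chi_u(t)|\le C|t|^3$ and $|\chi_u'(t)|\le Ct^2$. Both functions tend to zero locally uniformly. Consider
$$
\partial_r\chi_{M_ru}(t)=\{t\chi_u'(rt)+rt^2\chi_u(rt)\}e^{-(1-r^2)t^2/2}.
$$
For $|r|\le q$, it is bounded by $C|t|^3e^{-t^2/C}$, and for each $t$ it tends to zero uniformly in $r$. Integrate in $r$ from $c_j$ to $c_j'$ and sum over $j$. This gives the bound in $|\cdot|_3$. Fourier inversion and dominated convergence give the other. $\square$

**Lemma A.6.** *If $\delta\le2n^{-1/3}$ and $R\ne S$, then for $x>0$,*
$$
\limsup_nP\{\sqrt n\,\Delta(S,R)>x\}\le4e^{-x^2},\qquad\limsup_nP\{\sqrt n\,d(\hat G_S,G)>x\}\le2e^{-2x^2}.
$$

*Proof.* Fix a sign $s$. Let $c=s\,c(S,R)$, and let $\hat c$ be the coefficients of $s\hat\theta_R/\hat\theta_S$. Let $\tilde c$ be the coefficients of $s\hat\theta_R/\theta_S$, scaled to unit $\ell^2$ norm. Both $\hat c$ and $\tilde c$ are within $O_p(n^{-1/2})$ of $c$ in $\ell^1$. Put
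$$
W_n=\sqrt n(\hat G_S-G),\qquad W_n'=\sqrt n(\hat G_R^{\,s}-\Phi-T_{\hat c}u).
$$
By Lemmas A.3 and A.5, $|W_n|_3+|W_n'|_3=O_p(1)$. On the event that $s$ is the chosen sign,
$$
\sqrt n\,\Delta(S,R)=\|Q_{\hat c}(W_n'-T_{\hat c}W_n)\|_\infty=\|Q_{\hat c}(W_n+W_n')-W_n\|_\infty.\tag{A.11}
$$

*Step 1: the limit of $(W_n,W_n')$.* Let $\tilde\mu$ and $\tilde\sigma^2$ be the sample mean and variance of $\tilde Y_t=\sum\tilde c_j\varepsilon_{t-j}$. Then $\hat G_R^{\,s}$ is the empirical distribution function of $(\tilde Y_t-\tilde\mu)/\tilde\sigma$. We have $\tilde Y_t=Y_t+\tilde v^TV_t$ with $\tilde v=O_p(n^{-1/2})$. For fixed $\tilde c$, this variable has mean zero and variance one. Hence
$$
\sqrt n\,\tilde\mu=\nu_n(Y_0)+o_p(1),\qquad\sqrt n(\tilde\sigma-1)=\tfrac12\nu_n(Y_0^2)+o_p(1).\tag{A.12}
$$
By Lemma A.1, uniformly in $z$,
$$
\sqrt n\{\hat G_R^{\,s}(z)-G_{\tilde c}(\tilde\mu+\tilde\sigma z)\}=\nu_n(z,0)+o_p(1).
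$$

The densities $G_{\tilde c}'$ are equicontinuous and obey the bound in (A.1), and $G_{\tilde c}\to\Phi$. Therefore $\sup_z(1+|z|)|G_{\tilde c}'(z)-\Phi'(z)|\to0$ in probability. Also $G_{\tilde c}=\Phi+T_{\hat c}u+o_p(n^{-1/2})$ uniformly, by Lemma A.5. It follows that $W_n'(z)=\nu_n(\psi_z(Y_0))+o_p(1)$ uniformly in $z$, where
$$
\psi_z(y)=1\{y\le z\}+\Phi'(z)\{y+z(y^2-1)/2\}=\Phi(z)+\sum_{k\ge3}e_k(z)H_k(y).
$$

Likewise $W_n(z)=\nu_n(\psi_z(\varepsilon_0))+o_p(1)$. Here one uses Lemma A.2 in place of Lemma A.5, and (A.7) for the scale. Thus $(W_n,W_n')$ converges in distribution, in supremum norm, to a continuous centered Gaussian pair $(W,W')$ vanishing at infinity. By (A.4), each component has covariance $\sum_{k\ge3}e_k(z)e_k(z')$, and the cross-covariance is $\sum_{k\ge3}\lambda_ke_k(z)e_k(z')$. From here on, $c$ and $\lambda_k$ denote limiting values. The second assertion of the lemma now follows from (A.5).

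*Step 2: a bound on $\lambda_k$.* A sign that is chosen with nonvanishing probability has $\max_jc_j=\rho(c)=:\rho$. Then $\lambda_k\ge0$ for even $k$. For odd $k\ge3$,
$$
\lambda_k\ge\rho^k-\rho^{k-2}(1-\rho^2)\ge-\max_{0\le y\le1}y(1-2y^2)>-0.28.
$$
Hence $(1-\lambda_k)/(1+\lambda_k)<1.8$ for all $k\ge3$.

*Step 3: the limit of* (A.11). Truncate $Q_{\hat c}$ to a finite set of multi-indices that includes the empty one. By (A.9), the error in (A.11) is at most $C|W_n+W_n'|_3$ times the sum of the omitted $|\hat c_{\mathbf j}|^3$. It is therefore arbitrarily small in probability when the set is large.

The truncated process converges to a centered Gaussian process with covariance $\sum_{k\ge3}v_ke_k(z)e_k(z')$, where
$$
v_k=2(1+\lambda_k)(y_k^2-y_k)+1
$$
and $y_k$ is the truncated sum of the terms $(-1)^mc_{\mathbf j}^k$. As the set grows, $y_k\to1/(1+\lambda_k)$ uniformly in $k\ge3$. Thus $v_k\to(1-\lambda_k)/(1+\lambda_k)$ uniformly, and eventually all $v_k\le2$. By (A.5), each of the two signs contributes at most $2e^{-x^2}$. $\square$

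*Proof of Theorem 3.* Suppose first that $\delta\le2n^{-1/3}$. On the event $\hat\delta_{\hat S}\le n^{-1/3}$, (A.10) gives
$$
d_\pm(\check F,F)\le2\max_{R\ne S}\Delta(S,R)+d(\hat G_S,G)+\sup_z|G(z/\hat\sigma)-G(z/\sigma)|.
$$
Since $|\hat\theta|=|\hat\theta_S|$ on the unit circle, (A.7) and (A.12) give $\sqrt n(\hat\sigma/\sigma-1)\to_dN(0,1/2)$. So $\sqrt n$ times the last term converges in distribution to $\sup_z|z\Phi'(z)|\cdot|N(0,1/2)|$. This limit exceeds $x$ with probability at most $2e^{-2x^2}$. By Lemma A.6, the event contributes at most $4(N-1)e^{-x^2}+4e^{-2x^2}$ to the limiting probability. If instead $\delta>2n^{-1/3}$, the event has vanishing probability by (A.8).

The complementary event has vanishing probability if $\delta<n^{-1/3}/2$. Otherwise it contributes at most $2e^{-32x^2}$, by Theorem 1(i). For $x\ge1$ the total is at most $4Ne^{-x^2}$. For $x<1$ the claimed bound exceeds one. $\square$

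### A.4. Proofs of Theorem 4, Corollary 1 and Proposition 1

**Lemma A.7.** *Let $S,R$ be independent draws from a prior on the phases. Suppose that $Ee^{\tau^2\Gamma(S,R)}\le1+\gamma^2$ for some $\tau>0$. Then statements* (i) *and* (ii) *of Theorem 4 hold with*
$$
w=\frac\tau2\sup_z\Bigl|\int_{-\infty}^zg\,d\Phi\Bigr|.
$$

*Proof.* Let $\bar P_\tau$ be the prior mixture of the $P_{S,\tau}$, and let $\bar\Lambda$ be the prior average of $\exp(\tau\xi_S-\tau^2/2)$. By Lemma A.4, the total variation distance between $\bar P_\tau$ and $P_0$ tends to
$$
E(1-\bar\Lambda)_+\le\tfrac12(E\bar\Lambda^2-1)^{1/2}=\tfrac12\bigl(Ee^{\tau^2\Gamma(S,R)}-1\bigr)^{1/2}\le\gamma/2.
$$
The same holds for $-\tau$.

Under $P_0$, an honest band therefore contains both $F^\tau$ and $F^{-\tau}$ with probability at least $1-2\alpha-\gamma-o(1)$. These laws are $4w/\sqrt n$ apart, which gives (i).

Since $d_\pm(F^\tau,\Phi)=2w/\sqrt n$, no estimate is at distance less than $w/\sqrt n$ from both. The two error probabilities, under $\bar P_\tau$ and $P_0$, thus sum to at least $1-\gamma/2-o(1)$. This gives (ii). $\square$

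A *switch* is a triple $(\epsilon,x,x')$ with $0<\epsilon<1$ and $0<x<x'<\pi$. It stands for the two conjugate pairs $(1-\epsilon)e^{\pm ix}$ and $(1-\epsilon)e^{\pm ix'}$ in $\mathcal A$. Given switches with no point in common, our prior tosses an independent fair coin for each and puts exactly one of its two pairs in the phase. No other point is put in the phase.

We have $\theta_R(z)/\theta(z)=\prod_{a\in R}(z-a)/(1-\bar az)$. At $z=e^{i\omega}$, the pair at angles $\pm x$ contributes the factor
$$
b_x(\omega)=\exp\bigl[i\{A_\epsilon(\omega-x)+A_\epsilon(\omega+x)\}\bigr].
$$
Here $A_\epsilon(0)=0$, and $A_\epsilon'(y)=\epsilon(2-\epsilon)/|1-(1-\epsilon)e^{iy}|^2$ is the Poisson kernel. Hence $b_x/b_{x'}=e^{iD}$, where
$$
D(\omega)=\int_x^{x'}\{A_\epsilon'(\omega-y)-A_\epsilon'(\omega+y)\}\,dy.
$$
Since the Poisson kernel has mean one,
$$
\tfrac12|b_x+b_{x'}|=|\cos(D/2)|,\qquad\frac1{2\pi}\int_{-\pi}^\pi|b_x-b_{x'}|\,d\omega\le2(x'-x).\tag{A.13}
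$$
Let $\epsilon\to0$, with $\omega\in[\sqrt\epsilon,\pi-\sqrt\epsilon]$ and with $x,x'$ within $O(\epsilon)$ of $\omega$. Then $A_\epsilon'(\omega+y)=O(1)$ on $[x,x']$, and uniformly
$$
\frac{D(\omega)}2=\arctan\frac{x'-\omega}\epsilon-\arctan\frac{x-\omega}\epsilon+o(1).\tag{A.14}
$$

**Lemma A.8.** *For any subfamily of the switches, put*
$$
\mu=\frac1\pi\int_0^\pi\prod|\cos(D(\omega)/2)|\,d\omega,\qquad\Sigma=\sum(x'-x)^2,
$$
*with the product and the sum taken over the subfamily. Let $S,R$ be independent draws from the prior, and let $\rho=\rho(c(S,R))$. Then for $y\ge1/p$,*
$$
P(\rho>\mu+y)\le6p^2\exp\{-y^2/(2\Sigma)\}.
$$

*Proof.* Condition on $S$ and on the coins of $R$ outside the subfamily. Consider
$$
c_j=\frac1{2\pi}\int_{-\pi}^\pi\frac{\theta_R(e^{i\omega})}{\theta_S(e^{i\omega})}\,e^{-ij\omega}\,d\omega .
$$
By (A.13), its conditional mean has modulus at most $\mu$, and changing one coin changes it by at most $2(x'-x)$.

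The bounded differences inequality [5] states that a function of independent variables with differences $d_i$ deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum d_i^2)$. Thus $P(|c_j|>\mu+y)\le2\exp\{-y^2/(2\Sigma)\}$.

On the unit circle, $\theta_R/\theta_S$ has total variation at most $2\pi p$. Hence $|c_j|\le p/|j|$, and a union bound over $|j|\le p^2$ suffices. $\square$

*Proof of Theorem 4.* Let $J$ be the largest integer with $17\cdot2^J\le p$, and let $m_*=\lfloor J/5\rfloor$. For each level $\ell$ with $J-m_*<\ell\le J$, put $\epsilon=2^{-\ell}$ and take the switches
$$
\bigl(\epsilon,\ (3k/2-1)\epsilon,\ (3k/2+1)\epsilon\bigr),\qquad k\ge1,\quad(3k/2+1)\epsilon<\pi.
$$
Level $\ell$ has at most $2.1\cdot2^\ell$ switches. All their points are distinct, and there are fewer than $17\cdot2^J$ points in total. Add distinct real points of $(0,1)$ to bring the size of $\mathcal A$ to $p$. This defines $\theta$.

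At each level, every $\omega\in[\sqrt\epsilon,\pi-\sqrt\epsilon]$ lies at distance $v\epsilon$ from the midpoint of some switch, with $0\le v\le3/4$. For that switch and large $p$, (A.14) gives
$$
|\cos(D(\omega)/2)|=\frac{v^2}{\sqrt{4+v^4}}+o(1)\le\frac13 .
$$
Apply Lemma A.8 to the levels $\ell>J-m$, where $1\le m\le m_*$. On these levels $\sqrt\epsilon\le2^{-2J/5}\le4^{-m}$. Therefore
$$
\mu\le3^{-m}+4^{-m}\le2\cdot3^{-m},\qquad\Sigma\le8.4\cdot2^{m-J}.
$$
With $y=3^{-m}$, we obtain
$$
P(\rho>3^{1-m})\le6p^2\exp(-2^J18^{-m}/17).\tag{A.15}
$$

Fix an even $g$, not depending on $p$, with $g_0=g_2=g_4=0$. Then $F^\tau$ is symmetric and $\Gamma(S,R)\le\rho^4$. Take $\tau^2=2^J/(34\cdot18^2)$. For $2\le m\le m_*$, on the event $3^{1-m}<\rho\le3^{2-m}$,
$$
\tau^2\rho^4\le\tau^2\,81^{2-m}\le2^J18^{-m}/34.
$$
Combining this with (A.15) gives
$$
Ee^{\tau^2\Gamma(S,R)}\le\exp(\tau^2\,81^{1-m_*})+6p^2\sum_{m=2}^{m_*}\exp(-2^J18^{-m}/34).
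$$
Since $18<2^5<81$, the first term tends to one and the second to zero as $p\to\infty$. Finally, $2^J>p/34$, so $\tau$ is at least an absolute constant times $\sqrt p$. Lemma A.7 completes the proof. $\square$

*Proof of Corollary 1.* The upper bound follows from Theorem 3. For the lower bound take $\gamma<1/2-\alpha$. Theorem 4 covers all large $p$. For the remaining $p$, apply Lemma A.7 with any prior and $\tau^2=\log(1+\gamma^2)$, using $\Gamma\le1$. $\square$

*Proof of Proposition 1.* Constants in this proof depend only on $\varrho$. The set $\mathcal A$ consists of the points $(1-\epsilon)e^{2\pi ik/p}$, where $\epsilon=1-\varrho^{1/p}\sim|\log\varrho|/p$. Use the switches with $x=2\pi(2k-1)/p$ and $x'=4\pi k/p<\pi$, $k\ge1$. Then $\Sigma\le\pi^2/p$.

For $\omega\in[\sqrt\epsilon,\pi-\sqrt\epsilon]$ and the nearest switch, (A.14) keeps $D(\omega)/2$ in a compact subinterval of $(0,\pi)$. So $\mu$ stays bounded away from one. By Lemma A.8, there are $q<1$ and $b>0$ with $P(\rho>q)\le6p^2e^{-2bp}$ for large $p$.

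Choose $k\ge3$ of order $\log p$ with $q^{k-2}\le p^{-2}$, and put $\tau^2=bp$. If $g_j=0$ for all $j<k$, then $|\Gamma|\le\rho^{k-2}$. Hence
$$
Ee^{\tau^2\Gamma(S,R)}\le e^{b/p}+6p^2e^{-bp}\to1.
$$

Sheppard's formula $\sum_{j\ge1}e_j(0)^2y^j=(2\pi)^{-1}\arcsin y$ shows that $\sum_{j\ge k}e_j(0)^2$ has order $k^{-1/2}$. The subspace $\{g:g_j=0\text{ for }j<k\}$ of $L^2(\Phi)$ has finite codimension, so its smooth compactly supported members are dense in it. We can therefore choose such a $g$, of norm one, with $\int_{-\infty}^0g\,d\Phi\ge k^{-1/4}/C$. Lemma A.7 completes the proof. $\square$

## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* **38** 3063–3092.

[2] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

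[3] Andrews, B., Davis, R. A. and Breidt, F. J. (2007). Rank-based estimation for all-pass time series models. *Ann. Statist.* **35** 844–869.

[4] Boldin, M. V. (1982). Estimation of the distribution of noise in an autoregression scheme. *Theory Probab. Appl.* **27** 866–871.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[6] Breidt, F. J., Davis, R. A., Lii, K.-S. and Rosenblatt, M. (1991). Maximum likelihood estimation for noncausal autoregressive processes. *J. Multivariate Anal.* **36** 175–198.

[7] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32** 552–576.

[8] Donoho, D. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II* 565–608. Academic Press.

[9] Francq, C. and Zakoïan, J.-M. (2022). Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. *Bernoulli* **28** 548–578.

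[10] Gassiat, E. (1993). Adaptive estimation in noncausal stationary AR processes. *Ann. Statist.* **21** 2022–2042.

[11] Goudon, T., Junca, S. and Toscani, G. (2002). Fourier-based distances and Berry–Esseen like inequalities for smooth densities. *Monatsh. Math.* **135** 115–136.

[12] Hoesch, L., Lee, A. and Mesters, G. (2024). Locally robust inference for non-Gaussian SVAR models. *Quant. Econ.* **15** 523–570.

[13] Lanne, M. and Saikkonen, P. (2011). Noncausal autoregressions for economic time series. *J. Time Ser. Econom.* **3** (3), Article 2.

[14] Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. *Ann. Statist.* **27** 237–261.

[15] Velasco, C. and Lobato, I. N. (2018). Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models. *Ann. Statist.* **46** 555–579.

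[16] Wang, J., Liu, R., Cheng, F. and Yang, L. (2014). Oracally efficient estimation of autoregressive error distribution with simultaneous confidence band. *Ann. Statist.* **42** 654–668.
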